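# Estimating the Size of Clustered Social Networks via Friends of Friends

Claude

*Autonomous unpublished manuscript*

This work asks how far friend lists can reduce the cost of estimating the number $n$ of users in a social network. When all degrees are of order $d$, the collision estimator of Katzir and Hardiman needs order $\sqrt{n/d}$ random walk steps, whatever its weights. We replace $d$ by the average number $F$ of friends of friends, which can be of order $d^2$. On such graphs, with relaxation time $\tau$, a new estimator has relative error $\epsilon$ after $O(\tau\sqrt{n/F}/\epsilon+\tau d^2/(F\epsilon^2))$ stationary steps. For $\tau\le F$ and $\sqrt{F/n}\le\epsilon\le1/4$, we prove that no adaptive crawler improves on the first term in the worst case.

The estimator counts distant pairs of steps that have a mutual friend and calibrates the count on consecutive triples of steps. The dependence between consecutive steps is essential. For $d$ from order $\log n$ to $\sqrt n$, we construct clustered expanders on which $O(\sqrt n/d)$ stationary steps give fixed accuracy, while independent uniform nodes with complete friend lists require $\Omega(\sqrt{n/d})$ samples. Finally, on every graph with maximum degree and relaxation time at most $n^{1/16}$, a variant reaches fixed accuracy within a constant multiple of the time that two independent walks take to see a common ID.

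General Terms: Algorithms, Theory

Additional Key Words and Phrases: Size estimation, random walk, lower bound, clustering coefficient

## 1. INTRODUCTION

A social network typically lets an outsider request the friend list of any user whose ID is known. Size estimators built on this interface wait for a coincidence between distant steps of a random walk. Suppose the walk mixes rapidly and each of the $n$ users has about $d$ friends. Two distant steps then visit the same user after about $\sqrt n$ steps, and a pair of friends after about $\sqrt{n/d}$ steps. Katzir and Hardiman [2015] treat both coincidences with one weighted estimator.

A third coincidence can come much earlier. Two distant steps have a mutual friend after about $\sqrt{n/F}$ steps, where $F$ is the average number of friends of friends. This number can be large even in a clustered network. Ugander et al. [2011] report that Facebook users with 100 friends had an average clustering coefficient of 0.14 and about 27,500 friends of friends.

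Hardiman and Katzir [2013] proposed counting mutual friends, but clustering spoils this count. In a regular graph with clustering coefficient $c$, at least a fraction $c$ of its mean comes from pairs that are equal or adjacent. Such pairs are unlikely to appear before order $\sqrt{n/d}$ steps. Our repair uses the consecutive triples from which the same authors estimate clustering. These triples also measure how many friends of friends are distinct.

We make four contributions. Call a graph *balanced* if its degrees differ by a factor of at most two. Write $\bar d$ for the average degree and $\tau$ for the relaxation time.

1. **A faster estimator.** On balanced graphs, $O(\tau\sqrt{n/F}/\epsilon+\tau\bar d^2/(F\epsilon^2))$ stationary steps give relative error $\epsilon$. Theorem 4.3 also gives a bound for arbitrary degrees.
2. **A lower bound for all crawlers.** For $\tau\le F$ and $\sqrt{F/n}\le\epsilon\le1/4$, every adaptive crawler needs $\Omega(\tau\sqrt{n/F}/\epsilon)$ queries on some balanced graph (Theorem 5.3). This is tight when, in addition, $\bar d^4\le\epsilon^2nF$ and $n\ge F\log^2n$.
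3. **A separation from independent sampling.** On certain clustered expanders, independent nodes with full friend lists require $\Omega(\sqrt{n/\bar d})$ samples, while $O(\sqrt n/\bar d)$ stationary steps suffice for fixed accuracy (Theorem 5.2). At degree $\sqrt n$ the comparison is $n^{1/4}$ against a constant.
4. **A guarantee for each graph.** If the maximum degree and $\tau$ are at most $n^{1/16}$, fixed accuracy costs at most a constant times the number of steps in which two independent walks see a common ID (Corollary 4.6).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the estimators, Section 5 proves the lower bounds, and Section 6 concludes. Variance and eigenvalue calculations appear in the appendices.

## 2. BACKGROUND AND PRIOR WORK

Katzir et al. [2011] estimate $n$ to fixed accuracy from $O(1/\|\pi\|_2+\bar d)$ samples of the stationary distribution $\pi$, by counting repeated nodes. Kurant et al. [2012] count edges between sampled nodes. The generalized collision estimator of Katzir and Hardiman [2015] adds node weights and contains both as special cases. The closest predecessor of our estimator is the neighbor collision estimator of Hardiman and Katzir [2013], which counts mutual friends with multiplicity.

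Kanade et al. [2017] prove that the bound of Katzir et al. [2011] is tight when friend lists are not supplied. They ask for the query complexity when a whole list costs one query, which is the model studied here. Without lists, Ben-Hamou et al. [2018] estimate the size of a regular graph from $O(\tau^{3/4}\sqrt n)$ steps by counting intersections of walks, and show that this is optimal in their model. For $\tau\le F$, our leading term $\tau\sqrt{n/F}$ is at most $\sqrt{\tau n}$. Intersection times are studied by Peres et al. [2017].

Two earlier lower bounds allow full lists. Chierichetti and Haddadan [2018] show that a crawler may need order $\bar d$ times the mixing time. Their graphs have many nodes of degree one, and our general bound accordingly contains the ratio of average to minimum degree. Beretta et al. [2025], who also allow uniform node samples, show that the worst-case complexity is $\widetilde\Theta(\sqrt{n/\bar d})$. Their hard graphs are unions of cliques, where every friend of a friend is already in the same clique. Theorem 5.2 shows that independent samples face the same barrier even when $F$ is of order $\bar d^2$.

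Several of our tools are borrowed. Division by a multiplicity is standard in estimating the size of a union [Karp et al. 1989]. Comparing linked pairs with independent pairs is a form of bridge sampling [Meng and Wong 1996]. Counting a clump of coincidences once follows Aldous [1989]. Our crawler lower bound combines random cubic graphs, used by Ben-Hamou et al. [2018], with randomly placed gateways, used by Chierichetti and Haddadan [2018]. Lemma 5.5 adapts the two-copy argument of Kanade et al. [2017].

## 3. PRELIMINARIES AND NOTATIONS

The network is a simple undirected graph $G=(V,E)$ with $n\ge2$ nodes, connected unless stated otherwise. Node $v$ has friend list $A_v$ and degree $d_v$. We put $D=\sum_vd_v$, $\bar d=D/n$ and $\pi_v=d_v/D$. The graph is balanced if $d_{\max}\le2d_{\min}$. The local clustering coefficient of $v$ is the fraction of pairs in $A_v$ that are adjacent.

*Definition 3.1.* Let $s(x,y)=|A_x\cap A_y|$. The average number of friends of friends is
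$$F=\frac1n\,\bigl|\{(x,y)\in V^2:s(x,y)>0\}\bigr|.$$

*Definition 3.2.* Let $\lambda_2$ be the second largest eigenvalue of the transition matrix $P$ of the simple random walk. The relaxation time is $\tau=\max\{1,1/(1-\lambda_2)\}$.

We use three standard facts [Levin et al. 2008]. First,
$$1-\lambda_2=\min_{f\text{ nonconstant}}\frac{\sum_{uv\in E}(f(u)-f(v))^2}{\min_m\sum_vd_v(f(v)-m)^2}.\tag{1}$$
Second, $t$ lazy steps from any node end within total variation distance $ne^{-t/(2\tau)}$ of $\pi$. Third, $\tau$ is at most polynomial in $n$. A walk started from $\pi$ is called *stationary*.

*Definition 3.3.* A *crawler* is a randomized algorithm that starts with the ID of one seed node. A query names an ID already seen and returns its friend list, sorted by ID. An estimate $\hat n$ is *$\epsilon$-accurate* if $|\hat n-n|\le\epsilon n$.

Algorithms must work for every assignment of IDs. In the lower bounds we therefore draw distinct IDs at random from a fixed large set. Our upper bounds state how many steps suffice and are not stopping rules. Throughout, $0<\epsilon\le1/4$, the letter $C$ denotes a sufficiently large absolute constant, and an estimate with denominator zero counts as a failure.

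Table I. Summary of Notations

| Symbol | Meaning |
|---|---|
| $A_v$, $d_v$ | friend list and degree of $v$ |
| $D$, $\bar d$ | sum and average of the degrees |
| $s(x,y)$ | number of mutual friends of $x$ and $y$ |
| $F$ | average number of friends of friends |
| $\tau$ | relaxation time |
| $r$ | number of nodes in a walk |
| $p_\ell$ | probability that two independent stationary walks of $\ell$ nodes list a common ID |

## 4. NETWORK SIZE ESTIMATION

Both estimators rest on one observation. Let $h(x,y)\ge0$ be a symmetric function, not identically zero, that can be computed from $A_x$ and $A_y$ and vanishes when $s(x,y)=0$. Write $\mathrm E[h]$ for its mean under $\pi\times\pi$. Along a stationary walk $(x_1,\dots,x_r)$, define
$$\psi_k=h(x_{k-1},x_{k+1})\,\frac{d_{x_{k-1}}d_{x_k}d_{x_{k+1}}}{s(x_{k-1},x_{k+1})},\qquad2\le k\le r-1.$$
The denominator is positive because $x_k$ is a mutual friend. We have
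$$\mathrm E[\psi_k\mid x_{k-1}=x]=\sum_{u\in A_x}\sum_{y\in A_u}\frac{h(x,y)\,d_y}{s(x,y)}=D\sum_y\pi_yh(x,y).\tag{2}$$
The first equality uses the probability $1/(d_xd_u)$ of continuing to $u$ and then to $y$. The second holds because each $y$ is reached through exactly $s(x,y)$ nodes $u$. Hence $\mathrm E[\psi_k]=D\,\mathrm E[h]$, so consecutive triples and independent pairs measure the same quantity up to the factor $D$.

### 4.1. The Mutual Friend Estimator

Take two independent stationary walks $(x_k)$ and $(x'_l)$ of $r$ nodes each. From an arbitrary seed, $O(\tau\log n)$ lazy steps before each walk produce this distribution up to total variation distance $0.01$. Define
$$\Phi=\frac1{r^2}\sum_{k,l}h(x_k,x'_l),\qquad\Psi=\frac1{r-2}\sum_{k=2}^{r-1}\psi_k,\qquad\Lambda=\frac1r\sum_{k=1}^r\frac1{d_{x_k}}.$$
Their expectations are $\mathrm E[h]$, $D\,\mathrm E[h]$ and $n/D$. Thus $n=\mathrm E[\Lambda]\mathrm E[\Psi]/\mathrm E[\Phi]$.

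*Definition 4.1.* The mutual friend estimator is $\hat n\triangleq\Lambda\Psi/\Phi$.

**LEMMA 4.2.** *Let $\kappa_\Phi=\mathrm E[h^2]/\mathrm E[h]^2$ and $\kappa_\Psi=\mathrm E[\psi_k^2]/\mathrm E[\psi_k]^2$. Then $\hat n$ is $\epsilon$-accurate with probability at least $0.9$ whenever*
$$r\ge C\tau\left(\frac{\sqrt{\kappa_\Phi}}\epsilon+\frac{\kappa_\Psi+\bar d/d_{\min}}{\epsilon^2}\right).$$

PROOF. Appendix A shows that
$$\frac{\mathrm{Var}\,\Lambda}{\mathrm E[\Lambda]^2}\le\frac{2\tau\bar d}{rd_{\min}},\qquad\frac{\mathrm{Var}\,\Psi}{\mathrm E[\Psi]^2}\le\frac{5\tau\kappa_\Psi}{r-2},\qquad\frac{\mathrm{Var}\,\Phi}{\mathrm E[\Phi]^2}\le\frac{4\tau\kappa_\Psi}r+\frac{4\tau^2\kappa_\Phi}{r^2}.\tag{3}$$
By Chebyshev's inequality, with probability at least $0.9$ all three variables are within a factor $1\pm\epsilon/4$ of their means. On this event $\hat n$ is $\epsilon$-accurate. □

**THEOREM 4.3.** *Choose $h(x,y)=1_{\{s(x,y)>0\}}/(d_xd_y)$. On every connected graph, $\hat n$ is $\epsilon$-accurate with probability at least $0.9$ whenever*
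$$r\ge C\tau\left(\frac{\bar d}{d_{\min}}\cdot\frac{\sqrt{n/F}}\epsilon+\frac1{\epsilon^2}\Bigl(\frac{\bar d\,d_{\max}}F+\frac{\bar d}{d_{\min}}\Bigr)\right).$$
*On balanced graphs the right side is $O(\tau\sqrt{n/F}/\epsilon+\tau\bar d^2/(F\epsilon^2))$.*

PROOF. Here $\mathrm E[h]=nF/D^2$ and $h\le d_{\min}^{-2}$, so $\kappa_\Phi\le(\bar d/d_{\min})^2n/F$. Also $\psi_k=d_{x_k}/s(x_{k-1},x_{k+1})\le d_{\max}$ and $\mathrm E[\psi_k]=F/\bar d$, so $\kappa_\Psi\le\bar d\,d_{\max}/F$. Apply Lemma 4.2. The last assertion uses $F\le d_{\max}^2$. □

### 4.2. Counting Each Meeting Once

The factor $\tau$ allows for coincidences that arrive in clumps. We can adapt to the actual clumping by comparing whole pieces of walk.

A *block* is a stationary walk of $\ell$ nodes, and $\mu$ denotes its distribution. For blocks $B$ and $B'$, put $J(B,B')=\sum_{i,j}s(B_i,B'_j)$. The blocks *meet* if $J>0$. Two independent blocks meet with probability $p_\ell$.

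A *fork* is sampled as follows. Draw a center $u$ from $\pi$, two independent uniform neighbors $x,y$ of $u$, and two independent uniform indices $i,j\le\ell$. Extend $x$ by independent walks in both directions to a block $B$ with $B_i=x$. Independently extend $y$ to a block $B'$ with $B'_j=y$. By reversibility, each of $B$ and $B'$ has distribution $\mu$. An outcome $(u,i,j,B,B')$ has probability
$$\frac{\pi_u}{d_u^2\ell^2}\cdot\frac{\mu(B)}{\pi_x}\cdot\frac{\mu(B')}{\pi_y}=\frac{D\,\mu(B)\mu(B')}{\ell^2d_xd_ud_y}.$$
A given pair $(B,B')$ arises from exactly $J(B,B')$ choices of $(u,i,j)$. Therefore
$$Y\triangleq\frac{\ell^2d_xd_ud_y}{J(B,B')}\quad\text{satisfies}\quad\mathrm E[Y]=Dp_\ell.\tag{4}$$

Sample $k$ independent forks. Let $\Psi_f$ and $\Lambda_f$ be the averages of $Y$ and $1/d_u$. Let $\Phi_f$ be the fraction of pairs of forks whose first blocks meet.

*Definition 4.4.* The fork estimator is $\hat n_f\triangleq\Lambda_f\Psi_f/\Phi_f$.

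**LEMMA 4.5.** *Let $G$ have no isolated nodes, and put $\kappa=\ell^2d_{\max}^3/(Dp_\ell)$. Then $1\le\kappa\le\ell^2d_{\max}^3/\bar d^2$. Whether or not $G$ is connected, $\hat n_f$ is $\epsilon$-accurate with probability at least $0.9$ whenever*
$$k\ge C\left(\frac1{\epsilon\sqrt{p_\ell}}+\frac{\kappa+\bar d}{\epsilon^2}\right).$$

PROOF. Since $Y\le\ell^2d_{\max}^3$, Equation (4) gives $\kappa\ge1$ and bounds the relative variance of $\Psi_f$ by $\kappa/k$. The relative variance of $\Lambda_f$ is at most $\bar d/k$.

At most $\ell d_{\max}^2$ nodes have a mutual friend with some node of a fixed block. A random block therefore meets it with probability at most $\ell^2d_{\max}^3/D=\kappa p_\ell$. So two meeting indicators that share one block have covariance at most $\kappa p_\ell^2$. Indicators that share no block are independent. Hence
$$\frac{\mathrm{Var}\,\Phi_f}{p_\ell^2}\le\frac{4\kappa}k+\frac2{k(k-1)p_\ell},$$
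and accuracy follows as in Lemma 4.2.

Finally, apply (4) with $\ell=1$, use $s(x,y)\le d_x$, and apply Jensen's inequality twice:
$$Dp_\ell\ge Dp_1\ge\mathrm E[d_ud_y]\ge e^{2\mathrm E[\ln d_u]}\ge\mathrm E[1/d_u]^{-2}=\bar d^2.\qquad\square$$

**COROLLARY 4.6.** *Let $G$ be connected, let $r^*$ be the least $r$ with $p_r\ge1/2$, and take $\ell=\lceil C\tau\log(n/\epsilon)\rceil$. From any seed, the fork estimator is $\epsilon$-accurate with probability at least $0.8$ using*
$$O\left(\frac{r^*}\epsilon+\frac{\ell^3d_{\max}^3}{\bar d^2\epsilon^2}\right)$$
*queries. For fixed $\epsilon$ and $\tau,d_{\max}\le n^{1/16}$, this is $O(r^*)$.*

PROOF. Take the least $k$ allowed by Lemma 4.5, and draw each center by $\ell$ lazy steps from the seed. Since $k$ is polynomial in $n/\epsilon$, the total variation error is below $0.1$. Each fork costs $O(\ell)$ queries.

Cutting two walks into blocks gives $1/2\le\lceil r^*/\ell\rceil^2p_\ell$. Thus $\ell/\sqrt{p_\ell}\le\sqrt2(r^*+\ell)$, which proves the bound. The inequality $\kappa\ge1$ at block length $r^*$ gives $r^*\ge\sqrt{n/(2d_{\max}^3)}$. Under the last hypothesis $\ell^6d_{\max}^9=O(n)$, so the second term is $O(r^*)$. □

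## 5. LOWER BOUNDS

### 5.1. Earlier Collision Estimators

The earlier estimators compare steps that are far enough apart to be treated as independent. We model this by the pairs $(x_k,x'_l)$ of Section 4.1. On a $d$-regular graph, the neighbor collision estimate is $d^2/\bar s$, where $\bar s$ is the average of $s(x_k,x'_l)$.

**LEMMA 5.1.** *Let $\eta=r^2d_{\max}(d_{\max}+1)/D$. For any weights, the generalized collision estimator has denominator zero with probability at least $1-\eta$. If $G$ is $d$-regular with clustering coefficient $c$, the neighbor collision estimate is $\epsilon$-accurate with probability at most $(1+\epsilon)(1-c)+\eta$.*

PROOF. By the union bound, some pair is equal or adjacent with probability at most $\eta$. Only such pairs contribute to the first denominator. In the regular case, the other pairs contribute $(1-c)d(d-1)/n$ to $\mathrm E[\bar s]$. Accuracy requires $\bar s\ge d^2/((1+\epsilon)n)$, so Markov's inequality completes the proof. □

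### 5.2. Independent Samples

We next show that no other treatment of independent samples avoids this obstacle. Consider a rectangular board whose cells are friends when they share a row or a column. The degree determines the perimeter of the board, while the size is its area. Cells in different rows and columns have exactly two mutual friends, whatever the shape. Independent samples therefore cannot reveal the shape until two of them share a line.

**THEOREM 5.2.** *Let $n_0\ge2$ and $C\log n_0\le d_0\le\sqrt{n_0}$. There is a family of balanced graphs with $n=\Theta(n_0)$, $\bar d=\Theta(d_0)$, $F=\Theta(d_0^2)$, $\tau\le14$ and all local clustering coefficients at least $0.49$, such that:*

*(a) The mutual friend estimator is $1/4$-accurate with probability at least $0.9$ after $O(\sqrt{n_0}/d_0)$ stationary steps.*

*(b) Suppose an estimator receives only independent uniform or stationary nodes with their friend lists. If it is $1/4$-accurate with probability at least $2/3$ throughout the family, it needs $\Omega(\sqrt{n_0/d_0})$ samples.*

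PROOF. Put $L=\lceil n_0/d_0\rceil$ and $\rho=d_0/L\le1$. Take a board of shape $5L\times5L$ or $L\times9L$. Keep each cell independently with probability $\rho$, and join kept cells that share a line. The set $S$ of kept cells has expected size $\nu=25Ld_0$ or $\nu=9Ld_0$.

Appendix B shows that, with probability at least $0.99$, the graph has the listed properties, its degrees lie in $[9d_0,11d_0]$, and $|S|$ is within $1\%$ of $\nu$. These outcomes form the family. Part (a) follows from Theorem 4.3.

*Uniform samples.* We show that the views of $q=\lfloor\sqrt L/20\rfloor$ uniform samples from the two boards are within total variation distance $0.05$.

Consider a planted experiment that draws $q$ independent uniform cells as the samples, keeps them, and keeps every other cell with probability $\rho$. Let $\mathcal E$ be the event that no two samples share a line. In the planted experiment, $\mathcal E$ fails with probability at most $q^2/L$. For an outcome in $\mathcal E$, the ratio of its true probability to its planted probability is
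$$(\nu/|S|)^q\ge1-q\,(|S|-\nu)_+/\nu.$$
Under planting, $\mathrm E[(|S|-\nu)_+]\le q+\sqrt\nu$. The true and planted experiments are thus within distance $q^2/L+q(q+\sqrt\nu)/\nu$.

Given $\mathcal E$, both boards have the following structure:

- No sample is adjacent to another.
- Each pair of samples has exactly two cells in line with both.
- No cell is in line with three samples.
- Each sample has exactly $10L-2q$ other cells in line with it alone.

These cells are kept independently with the same probability $\rho$. The planted views given $\mathcal E$ therefore have the same distribution on both boards. As $\nu\ge9L$, the true views are within distance
$$3q^2/L+2q(q+\sqrt\nu)/\nu<0.05.$$

*Conclusion.* Suppose an estimator as in (b) uses at most $\sqrt L/400$ samples. On the family, a stationary sample can be generated by accepting a uniform node $v$ with probability $d_v/(11d_0)\ge9/11$. By Markov's inequality, $q$ uniform samples suffice except with probability $0.062$.

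An accurate estimate exceeds $15Ld_0$ exactly when the board is square. We can therefore identify either board with probability at least $0.99(2/3-0.062)>0.59$. This requires distance at least $0.18$, a contradiction. □

### 5.3. Adaptive Crawlers

**THEOREM 5.3.** *Let $1\le d_0\le F_0\le d_0^2$, $1\le t\le F_0$ and $\sqrt{F_0/n_0}\le\epsilon\le1/4$. There is a family of connected balanced graphs with $n=\Theta(n_0)$, $\bar d=\Theta(d_0)$, $F=\Theta(F_0)$, $\tau=O(t)$ and all local clustering coefficients at least $1/25$, with the following property. Every crawler that is $\epsilon$-accurate with probability at least $2/3$ throughout the family makes, in the worst case,*
$$\Omega\left(\frac t\epsilon\sqrt{\frac{n_0}{F_0}}\right)$$
*queries.*

PROOF. The graph consists of many communities with hidden exits. We show that a crawler pays order $t$ queries for each community it enters, and that it must enter many of them.

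*Construction.* Put $a=\lceil F_0/d_0\rceil$ and $b=12\lceil d_0^2/F_0\rceil$. A *community* is an $a\times a$ board with $b$ nodes in every cell. Two of its nodes are adjacent if they share a row or a column. It has $M=a^2b$ nodes, where $12F_0\le M\le96F_0$. Let $g=\lfloor M/(12t)\rfloor$, so that $M/(24t)\le g\le M/(12t)$.

Take an even number $N$ of communities and three independent uniform perfect matchings on them, one for each of three colors. In every community, independently choose three disjoint uniformly random $g$-tuples of nodes, one for each color. These are its *ports*. Whenever two communities are matched, identify their ports of that color entry by entry. Merge parallel edges.

The graph has $N(M-3g/2)$ nodes, each in one or two communities. The seed occupies a fixed position in the first community.

Let $N$ be the least even integer that is at least $\max\{C,n_0/F_0\}$. Let $N'$ be the least even integer that is at least $(1+3\epsilon)N$. Since $\epsilon\ge1/\sqrt N$, we have $N'-N\le4\epsilon N$. By Appendix C, the construction with either $N$ or $N'$ communities has the listed properties with probability at least $0.99$. These outcomes form the family.

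Because $1+3\epsilon>(1+\epsilon)/(1-\epsilon)$, an accurate crawler identifies either case with probability at least $0.66$. Its two output distributions are then at distance at least $0.32$. Below we work with the random constructions without conditioning on membership in the family.

*Few communities are opened.* We give the crawler extra information. When a community is *opened*, we reveal its three partners, the IDs at all its positions, and the ports that join it to opened communities. Communities are named in order of first appearance.

The first community is opened at the start. Another is opened whenever one of its nodes is queried. Every ID seen thus belongs to an opened community, and the revealed information determines all answers.

Call a node of an opened community *free* if it has not been queried and lies in no revealed port. Given the history, the unrevealed ports of that community are uniform disjoint tuples of free nodes. Indeed, every such placement is equally likely and produces the same history.

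If fewer than $M/4$ nodes of a community have been queried, at least $M-M/4-3g\ge M/2$ are free. A query there causes an opening with probability at most $6g/M\le1/(2t)$.

During $q$ queries, at most $8q/M$ communities reach $M/4$ queried nodes. Each of them causes at most three further openings, for a total of at most $24q/M\le2q/t$. The expected number of openings is therefore at most $1+3q/t$.

Set $Q=\sqrt N/(1000\epsilon)$, so that $100\le Q\le N/1000$. If $q\le tQ/300$, then in either case more than $Q$ communities are opened with probability at most $0.02$.

*Few openings do not distinguish $N$ from $N'$.* Stop the run before it exceeds $Q$ openings. The crawler's coins, the ports and the IDs can be generated as needed, by rules that do not depend on the number of communities. That number affects only the exposure of matching edges. There are at most $3Q$ exposures and at most $4Q$ named communities.

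Consider exposing the partner of one community in one color. Suppose that $j\le Q$ edges of this color are known, and that $w\le4Q$ other named communities have no known partner in it. In the two cases, the partner is already named with probability
$$\alpha=\frac w{N-2j-1}\qquad\text{or}\qquad\alpha'=\frac w{N'-2j-1}.$$
If so, it is uniform among those $w$ communities in both cases. Otherwise it receives the next name.

For $w=0$ the two distributions agree. For $w>0$ we have $0\le\alpha/\alpha'-1\le8\epsilon$ and $\alpha'\le8Q/N\le1/2$. The Kullback–Leibler divergence of the exposure is at most
$$\frac{(\alpha-\alpha')^2}{\alpha'(1-\alpha')}\le\frac{1024\,\epsilon^2Q}N.$$
By the chain rule, the stopped runs have divergence at most $3072\,\epsilon^2Q^2/N<0.0032$. Pinsker's inequality bounds their distance by $0.04$.

A crawler with $q\le tQ/300$ therefore has output distributions at distance at most $0.08$, and cannot be accurate. □

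**COROLLARY 5.4.** *Under the hypotheses of Theorem 5.3, suppose also that $d_0^4\le\epsilon^2n_0F_0$ and $n_0\ge F_0\log^2n_0$. Consider all connected balanced graphs that obey the bounds on $n$, $\bar d$, $F$ and $\tau$ in that theorem. The query complexity of $\epsilon$-accurate size estimation on this class, with success probability $2/3$, is $\Theta(t\sqrt{n_0/F_0}/\epsilon)$.*

PROOF. The first condition makes the leading term of Theorem 4.3 dominate. The second absorbs the $O(t\log n_0)$ steps needed to approach stationarity. Theorem 5.3 gives the lower bound. □

### 5.4. Forks on a Given Graph

The last bound holds graph by graph. It is narrower than Theorem 5.3 in two respects: the sampling is fixed, and the estimator has no promise of rapid mixing.

**LEMMA 5.5.** *Let $G$ be connected, and let $2G$ consist of two disjoint copies of $G$. No estimator that receives $k\le1/(4\sqrt{p_\ell})$ independent forks with all their friend lists is $1/4$-accurate with probability at least $2/3$ on both $G$ and $2G$. If $\ell^4d_{\max}^6\le n\bar d^2$, the fork estimator achieves this with $O(1/\sqrt{p_\ell})$ forks.*

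PROOF. Sample forks in $2G$ by sampling them in $G$ and assigning each to a random copy. The two views can be coupled to agree unless two forks see a common ID in $G$.

Every ID seen by a fork is listed by its center or by one of its two blocks. Two forks therefore see a common ID with probability at most $9p_\ell$. The views are within distance $9\binom k2p_\ell<1/3$, which proves the first claim.

For the second claim, the hypothesis and $Dp_\ell\ge\bar d^2$ give $\kappa^2p_\ell\le\ell^4d_{\max}^6/(n\bar d^3)\le1$. The inequality $\kappa\ge1$ gives $\bar d^2p_\ell\le\ell^2d_{\max}^3\bar d/n\le1$. Hence $\kappa+\bar d\le2/\sqrt{p_\ell}$. Passing to $2G$ halves $p_\ell$ and preserves $\kappa$ and $\bar d$, so Lemma 4.5 applies to both graphs. □

## 6. CONCLUSIONS

On balanced graphs, in the range of Corollary 5.4, size estimation with friend lists costs $\Theta(\tau\sqrt{n/F}/\epsilon)$ queries. On clustered expanders this improves on weighted collision counting by a factor of up to order $\sqrt{\bar d}$. The same gain is unavailable from independent samples alone.

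We have not determined whether the additive term $\tau\bar d^2/(F\epsilon^2)$ is necessary. Our crawler lower bound does not cover $\tau>F$, and we do not claim that Theorem 4.3 is tight for heavy-tailed degrees. The estimators have not been evaluated experimentally.

## APPENDIX

## A. CONCENTRATION OF $\Lambda$, $\Psi$ AND $\Phi$

We prove (3). Let $e_1=1,e_2,\dots,e_n$ be an orthonormal eigenbasis of $P$ in $L^2(\pi)$, with eigenvalues $\lambda_i$. Write $\bar e_i=\frac1r\sum_ke_i(x_k)$. Then $\mathrm E[\bar e_i\bar e_j]=0$ for $i\ne j$, and
$$\sigma_i\triangleq\mathrm E[\bar e_i^2]=\frac1{r^2}\Bigl(r+2\sum_{m=1}^{r-1}(r-m)\lambda_i^m\Bigr).$$
Thus $\sigma_1=1$, and $\sigma_i\le2\tau/r$ for $i\ge2$. For $\lambda_i\ge0$ this follows from the geometric series. For $\lambda_i<0$ the alternating sum is nonpositive.

*The variable $\Lambda$.* Expanding $v\mapsto1/d_v$ in the basis gives
$$\mathrm{Var}\,\Lambda\le\frac{2\tau}r\sum_v\frac{\pi_v}{d_v^2}\le\frac{2\tau}{r\,\bar d\,d_{\min}}.$$
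Since $\mathrm E[\Lambda]=1/\bar d$, the first bound follows.

*The variable $\Psi$.* Let $\beta(x)=\mathrm E[\psi_k\mid x_{k-1}=x]-\mathrm E[\psi_k]$. By reversibility and the symmetry of $h$, conditioning on $x_{k+1}=x$ gives the same function. For $l\ge k+2$, the Markov property yields
$$\mathrm{Cov}(\psi_k,\psi_l)=\langle\beta,P^{l-k-2}\beta\rangle_\pi.$$
The function $\beta$ is orthogonal to $e_1$, and every partial sum of $\sum_{m\ge0}\lambda_i^m$ with $i\ge2$ is at most $\tau$. For fixed $k$, these covariances therefore sum to at most $\tau\|\beta\|_\pi^2\le\tau\mathrm E[\psi_k^2]$. Each covariance with $|k-l|\le1$ is at most $\mathrm E[\psi_k^2]$. Hence $\mathrm{Var}\,\Psi\le(3+2\tau)\mathrm E[\psi_k^2]/(r-2)$, which gives the second bound.

*The variable $\Phi$.* Write $h(x,y)=\sum_{i,j}h_{ij}e_i(x)e_j(y)$. Independence of the two walks gives
$$\mathrm{Var}\,\Phi=\sum_{(i,j)\ne(1,1)}h_{ij}^2\sigma_i\sigma_j\le\frac{4\tau}r\sum_ih_{i1}^2+\frac{4\tau^2}{r^2}\mathrm E[h^2].$$
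The sum $\sum_ih_{i1}^2$ is the squared norm of $x\mapsto\sum_y\pi_yh(x,y)$. By (2) and Jensen's inequality, it is at most $\mathrm E[\psi_k^2]/D^2=\kappa_\Psi\mathrm E[h]^2$. This gives the third bound. □

## B. PROPERTIES OF THE THINNED BOARDS

We use the matrix Bernstein inequality.

**THEOREM B.1** ([Tropp 2012], Theorem 1.6). *Let $X_k$ be finitely many independent, mean-zero $L_1\times L_2$ random matrices of norm at most $1$. Suppose that $\sum_k\mathrm E[X_kX_k^T]$ and $\sum_k\mathrm E[X_k^TX_k]$ have norm at most $v$. Then, for $z\ge0$,*
$$\Pr\Bigl[\bigl\|\textstyle\sum_kX_k\bigr\|\ge z\Bigr]\le(L_1+L_2)\exp\Bigl(-\frac{z^2/2}{v+z/3}\Bigr).$$

Let the board have shape $L_1\times L_2$, and let $T$ be the indicator matrix of its kept cells. Each line holds at least $d_0\ge C\log n_0$ kept cells in expectation. Apply Chernoff bounds to the lines, and apply Theorem B.1 to the entries of $T-\mathrm E[T]$ with $v=9d_0$. With probability at least $0.99$, every line count is within $1\%$ of its mean and $\|T-\mathrm E[T]\|\le0.01d_0$. Assume this event.

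Then $|S|$ is within $1\%$ of $\nu$, and all degrees lie in $[9.8d_0,10.1d_0]$. Each friend list is the union of two cliques. The local clustering coefficient of $v$ is therefore at least $(d_v/2-1)/(d_v-1)\ge0.49$. A row move followed by a column move reaches at least
$$(0.99\rho L_1-1)(0.99\rho L_2-1)\ge8d_0^2$$
distinct nodes. Together with $F\le d_{\max}^2$, this gives $F=\Theta(d_0^2)$.

Let $Z$ be the incidence matrix of lines against kept cells. The adjacency matrix of the graph is $Z^TZ-2I$. The matrix $ZZ^T$ is within $0.1d_0$ in norm of
$$\begin{pmatrix}\rho L_2I&\mathrm E[T]\\\mathrm E[T]^T&\rho L_1I\end{pmatrix}.$$
This matrix has the simple eigenvalue $10d_0$, and its other eigenvalues are $\rho L_1$, $\rho L_2$ and $0$. By Weyl's inequality, the second adjacency eigenvalue is at most $9.1d_0$. The Courant–Fischer formula then gives $\lambda_2\le9.1/9.8$. So the graph is connected and $\tau\le14$. □

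## C. PROPERTIES OF THE GLUED COMMUNITIES

A community is regular of degree $\Delta=(2a-1)b-1=\Theta(d_0)$. After gluing, all degrees lie in $[\Delta,2\Delta]$. Each node has degree below $4ab$ and lies in a clique of $ab\ge12$ nodes. Its clustering coefficient is therefore at least $(ab-1)(ab-2)/(4ab)^2>1/25$.

Any two nodes of a community have a mutual friend, and two steps from any node stay within a set of at most eight communities. Thus $M\le F\le8M$. Also $n=\Theta(NM)=\Theta(n_0)$.

It remains to bound $\tau$. We use the following special case of a theorem of Friedman.

**THEOREM C.1** ([Friedman 2008]). *With probability tending to one as the even number $N$ grows, the union of three independent uniform perfect matchings on $N$ points has second adjacency eigenvalue at most $2.9$.*

Assume this event, which has probability at least $0.99$ for $N\ge C$. Given $f:V\to\mathbb R$, let $m_i$ be its mean on community $V_i$, and let $m$ be the mean of the $m_i$. Put
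$$W=\sum_i\sum_{v\in V_i}(f(v)-m_i)^2.$$

Let $U_k$ denote the $k\times k$ all-ones matrix. The adjacency matrix of a community, plus the identity, is $(U_a\otimes I+I\otimes U_a-I)\otimes U_b$. Its top eigenvalue is $(2a-1)b$ and its other eigenvalues are at most $(a-1)b$. The Laplacian gap of a community is thus at least $ab$. Each edge of $G$ belongs to at most two communities, so
$$\sum_{uv\in E}(f(u)-f(v))^2\ge abW/2.\tag{5}$$

For a matching edge $ij$, summing over its $g$ shared nodes gives
$$g(m_i-m_j)^2\le2\sum_v\bigl[(f(v)-m_i)^2+(f(v)-m_j)^2\bigr].$$
The ports of a community are disjoint, so the right sides total at most $2W$ over all matching edges. The community graph has Laplacian gap at least $0.1$, and hence $\sum_i(m_i-m)^2\le20W/g$. It follows that
$$\sum_vd_v(f(v)-m)^2\le\Delta\sum_i\sum_{v\in V_i}(f(v)-m)^2\le2ab\,(1+20M/g)\,W.\tag{6}$$
Equations (1), (5) and (6) give $\tau\le4(1+20M/g)\le4(1+480t)$. □
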